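# Which Bayesian Network Structures Are Selected Infinitely Often under a Vanishing Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** An information criterion with too light a penalty keeps returning wrong networks. We ask how light the penalty must be before it stops returning the right one. The variables are finite-valued and in a known order, their distribution is strictly positive, and the penalty $d_n/2$ per parameter decreases to zero. Consider a structure that contains the true one and has $K$ parameters fewer than the complete graph. For $K\ge3$, it is selected infinitely often if and only if $\sum d_n^{K/2-1}/n=\infty$. For $K=2$, the test is $\sum d_n=\infty$, provided that $nd_n$ is nonincreasing and a continued fraction condition holds. For $K=1$, the test is $\sum\sqrt{d_n}=\infty$, except for an explicitly described set of marginal probabilities, at which the structure recurs under every such penalty.

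## 1 Introduction

Consider choosing a Bayesian network (BN) structure from data (Cooper and Herskovits, 1992), and repeating the choice whenever a new example arrives.

Let $X^{(1)},\dots,X^{(N)}$ be random variables, where $X^{(j)}$ takes finitely many values, $\alpha^{(j)}\ge2$ in number. A structure is a list $\pi=(\pi^{(1)},\dots,\pi^{(N)})$ of parent sets $\pi^{(j)}\subseteq\{1,\dots,j-1\}$. Inclusion of structures is understood node by node, and $\bar\pi$ denotes the complete structure.

**Assumption 1** The examples are independent and identically distributed, and every joint value has positive probability.

The true parent set $\pi_*^{(j)}$ consists of the coordinates on which the conditional distribution of $X^{(j)}$ given $X^{(1)},\dots,X^{(j-1)}$ actually depends.

Let $H_n(\pi)$ be the negative maximized log likelihood of the first $n$ examples, and let $k(\pi)=\sum_j(\alpha^{(j)}-1)\prod_{i\in\pi^{(j)}}\alpha^{(i)}$. The estimate $\hat\pi_n$ minimizes

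$$L_n(\pi)=H_n(\pi)+\frac{k(\pi)}2d_n ,$$

with ties resolved in favor of smaller $k(\pi)$. The deviance and the codimension of $\pi$ are

$$G_n(\pi)=H_n(\pi)-H_n(\bar\pi)\ge0,\qquad K(\pi)=k(\bar\pi)-k(\pi).$$

There are two almost sure properties to distinguish:

- the penalty is *strongly consistent* if $\hat\pi_n=\pi_*$ for all large $n$ with probability one;
- a structure $\pi$ is *recurrent* if $\hat\pi_n=\pi$ for infinitely many $n$ with probability one. It is *transient* if that probability is zero.

Following Hannan and Quinn (1979), Suzuki (2005) studies the least strongly consistent penalty for BNs, which is of order $\log\log n$. Gassiat and van Handel (2013) obtain this order for general nested models. These results concern how large a likelihood ratio can become. We ask for the least penalty under which $\pi_*$ is recurrent, and more generally which structures are recurrent. This depends on how small the deviance can become.

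For $\pi\supseteq\pi_*$, and outside exceptional parameter values when $K\le2$, the boundary is as follows.

| $K(\pi)$ | recurrent for $d_n=$ | transient for $d_n=$ (any $\eta>0$) |
|---|---|---|
| $1$ | $n^{-2}(\log n)^{-2}$ | $n^{-2}(\log n)^{-2-\eta}$ |
| $2$ | $n^{-1}(\log n)^{-1}$ | $n^{-1}(\log n)^{-1-\eta}$ |
| $K\ge3$ | $(\log n)^{-2/(K-2)}$ | $(\log n)^{-2/(K-2)-\eta}$ |

The exceptions are arithmetic. For irrational $p\in(0,1)$, let $Q_i$ be the denominators of the continued fraction convergents of $p$, and put

$$B(p)=\sum_i\frac{\log Q_{i+1}}{Q_i^2}.$$

For rational $p$, put $B(p)=\infty$. This is the sum of Brjuno (1971) with $Q_i^2$ in place of $Q_i$. It is finite for every irrational that is not a Liouville number, hence for almost every $p$. When $K=1$, the exceptions occur exactly when $B$ is infinite at one of two marginal probabilities.

The closest earlier results concern lower limits of sums and of Brownian motion. Our case $K\ge3$ follows from the test of Dvoretzky and Erdős (1951) by strong approximation. For $K\le2$, the Gaussian approximation gives the wrong answer: by the planar test of Spitzer (1958), it would predict recurrence for every $d_n=n^{-\eta}$. Chung and Erdős (1947) found a series test for small values of a centered binomial count, under Diophantine restrictions on the success probability. That is the linear precursor of our case $K=1$. Here the counts must approach a quadric, and we treat all values of the marginal probabilities.

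Section 2 estimates the probability of a nearly perfect fit for $K=1$ and $K=2$, by counting integer tables. Section 3 derives the series tests. It also finds all recurrent structures for $d_n=n^{-\eta}$ and $d_n=(\log n)^{-\eta}$, with no arithmetic assumption. For $K=2$ and exceptional parameters, we obtain the critical power of $n$ but not an exact test.

## 2 Probabilities of nearly perfect fit

We write $f\ll g$ for $f\le Cg$, and $f\asymp g$ if also $g\ll f$. Constants, including the positive constants $C$ and $c_0$, may depend on the distribution and may change between occurrences. Let $\mathcal F_n$ be generated by the first $n$ examples.

We use two standard facts.

**(F1)** Consider a multinomial with $m$ trials and $r+1$ cells of fixed positive probabilities. By Stirling's formula, a table at distance $\rho$ from its mean has probability $\ll m^{-r/2}e^{-c_0\rho^2/m}$. Its probability is $\gg m^{-r/2}$ if $\rho=O(\sqrt m)$ and $m$ is large.

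**(F2)** Suppose that a Markov chain started anywhere in a set makes at most $\Lambda$ visits to the set on average. By stopping at the first visit, the probability of reaching the set from any starting point is at least the expected number of visits divided by $\Lambda$.

Given $p\in(0,1)$ and $T\ge1$, let $u/v$ be the last convergent of $p$ with $v=v(T)\le T^{1/4}$. Then $|vp-u|\le T^{-1/4}$. With $\beta=|vp-u|+vT^{-1/2}$, we have

$$vT^{-1/2}\le\beta\le2T^{-1/4}.\tag{1}$$

Since $v(T)=Q_i$ for $Q_i^4\le T<Q_{i+1}^4$,

$$B(p)<\infty\ \Longrightarrow\ \sum_i v(2^i)^{-2}<\infty\quad\text{and}\quad\frac{\log T}{v(T)^2}\to0.\tag{2}$$

**Lemma 1** *Let $\gamma$ be real, let $r/s$ be a reduced fraction with $s\ge1$, and let $\delta=|s\gamma-r|$. Consider the integer pairs $(x,z)$ with $x$ in an interval of length $U$ and $z-\gamma x$ in an interval of length $V$. Their number is at most $1+\ell+w+2UV$, where*

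$$\ell=\min\{U/s,\ V/\delta\},\qquad w=U\delta+Vs,$$

*and $V/0$ means $\infty$.*

Proof: The integer $sz-rx=s(z-\gamma x)+(s\gamma-r)x$ takes at most $1+w$ values. Pairs giving the same value differ by multiples of $(s,r)$, so there are at most $1+\ell$ of them. Finally, $\ell w\le2UV$. ∎

### 2.1 One degree of freedom

Let $X,Y\in\{0,1\}$ be independent, with means $p,q\in(0,1)$. Let $a,b,c$ be the sums of $X,Y,XY$ over $n$ examples. We identify the $2\times2$ table of counts with $(n,a,b,c)$, and put

$$\Delta=\Delta_n=nc-ab.$$

The quantities $u',v',\beta'$ are defined from $q$ as $u,v,\beta$ are from $p$. In this subsection, $T$ is a large power of two. Let $E_T$ be the event that the vector of four cell counts at time $T/2$ is within $\sqrt T$ of its mean. Chebyshev's inequality gives $P(E_T)\ge1/2$.

**Theorem 1** *Suppose $B(p),B(q)<\infty$. Uniformly for $0\le\psi\le\sqrt T$,*

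$$P\{|\Delta_n|\le\psi\text{ for some }n\in[T,2T]\}\ll\frac{\psi+\log T}{\sqrt T}+\frac1{v^2}+\frac1{v'^2},\tag{3}$$

*and, on $E_T$,*

$$P\{|\Delta_n|\le\psi\text{ for some }n\in[T,12T]\mid\mathcal F_{T/2}\}\gg\frac{\psi}{\sqrt T}.\tag{4}$$

Proof of (3): For an integer $R\ge1$, we count the tables with

$$T\le n\le2T,\qquad |a-np|,\ |b-nq|\le R\sqrt T,\qquad|\Delta|\le\psi.\tag{5}$$

Put

$$\Gamma_p=\begin{pmatrix}1&0\\-p\sqrt T&\sqrt T\end{pmatrix},\qquad M=\Gamma_p\begin{pmatrix}n&b\\a&c\end{pmatrix}\Gamma_q^{\top}.$$

Three entries of $M$ are $n$, $\sqrt T(b-nq)$ and $\sqrt T(a-np)$. Since $\det M=T\Delta$, all four entries are $O(R^2T)$.

The lattice $\Gamma_p\mathbb Z^2$ has covolume $\sqrt T$. It contains the primitive vector $e_1=\Gamma_p(v,u)^\top$, of length $\asymp\lambda_1:=\beta\sqrt T$. By (1), $v\le\lambda_1\le\lambda_2:=4\sqrt T/\lambda_1$. We can therefore complete $e_1$ to a basis with

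$$|e_2|\le\sqrt T/|e_1|+|e_1|\ll\lambda_2.$$

Define $e'_1,e'_2,\lambda'_1,\lambda'_2$ in the same way for $q$.

Then $M=\sum g_{ij}e_i{e'_j}^{\top}$, where $(g_{ij})$ is an integer matrix that determines the table and has determinant $\pm\Delta$. Cramer's rule gives

$$|g_{ij}|\le R_{ij}:=\frac{CR^2T}{\lambda_i\lambda'_j}.$$

Taking $C\ge16$, we have

$$1\le R_{22}\le R_{12},R_{21}\le R_{11},\qquad \psi\le R_{11},\qquad R_{11}R_{22}=R_{12}R_{21}\asymp R^4T.$$

If $g_{22}=0$, then $|g_{12}g_{21}|\le\psi$. The number of such matrices is

$$\ll R_{11}(R_{12}+R_{21}+\psi\log T)\ll R^4\Big(\frac{T^{3/2}}{v^2}+\frac{T^{3/2}}{v'^2}+\frac{T\psi\log T}{vv'}\Big).$$

Here $\log T/(vv')\ll1$ by (2).

Next fix $g_{22}=\pm s$, where $1\le s\le R_{22}$, and fix the determinant $h$. The pair $(g_{12},g_{21})$ determines $g_{11}$. It satisfies $g_{12}g_{21}\equiv-h\pmod s$ and lies in the region

$$|g_{12}|\le R_{12},\qquad|g_{21}|\le R_{21},\qquad|g_{12}g_{21}|\le2sR_{11}.$$

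This region has area $\ll sR_{11}\log(3R_{22}/s)$, and in each quadrant it lies under a monotone graph. The number of squares of the grid $s\mathbb Z^2$ that it meets is thus

$$\ll\frac{\text{area}}{s^2}+\frac{R_{12}+R_{21}}s\ll\frac{R_{11}}s\log\frac{3R_{22}}s.$$

With $\varphi$ denoting Euler's function, each half-open square contains

$$\sum_{D\mid\gcd(s,h)}D\,\varphi(s/D)\le s\sum_{D\mid\gcd(s,h)}1$$

solutions of the congruence. Summing over $s$ and $h$, the number of matrices with $g_{22}\ne0$ is

$$\ll R_{11}\sum_{D\le R_{22}}\Big(1+\frac\psi D\Big)\sum_{s\le R_{22},\,D\mid s}\log\frac{3R_{22}}s\ll R_{11}R_{22}\big(\psi+\log(2R_{22})\big).$$

Hence the number of tables satisfying (5) is at most $CR^5T^{3/2}$ times the right side of (3). By (F1), a table for which $R$ is the least admissible integer has probability $\ll T^{-3/2}e^{-c_0R^2}$. Summing over $R$ proves (3).

Proof of (4): We construct a large set of tables with $|\Delta|\le\psi$, and then show that visits to it do not cluster.

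Exchanging $X$ and $Y$ if necessary, assume $\beta\le\beta'$. Replacing $X$ by $1-X$ and $u$ by $v-u$ if necessary, assume $vp>u$. Likewise assume $v'q>u'$. Put

$$x=va-un,\qquad z=vc-ub,\qquad\text{so that}\quad v\Delta=nz-xb.\tag{6}$$

*The target set.* Let $J=\lceil\beta^{-2}T^{-1/2}\rceil$. By (1), $J\le5\beta^{-2}T^{-1/2}$ and $vJ\le5/\beta$. Let $\mathcal T$ consist of the integer quadruples $(n,a,b,c)$ with

$$T\beta\le x\le2T\beta,\qquad \frac1{\sqrt T}\le\frac zx-q\le\frac2{\sqrt T},\qquad\frac1\beta\le\frac nx<\frac1\beta+vJ,\qquad|\Delta|\le\psi.$$

On $\mathcal T$ we have $T\le n\le12T$ and $0\le\beta-x/n\le\beta^2vJ\le5vT^{-1/2}$. Together with (6), this gives

$$|a/n-p|\le4T^{-1/2},\qquad |b/n-z/x|\le1/T.\tag{7}$$

Since $c=(ab+\Delta)/n$, every point of $\mathcal T$ is a table within $O(\sqrt T)$ of its mean. Moreover, on $\mathcal T$,

$$|v'\gamma-u'|\asymp\beta'\quad\text{for both }\gamma=b/n\text{ and }\gamma=z/x.\tag{8}$$

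There are $\gg T^{3/2}\beta^2$ admissible pairs $(x,z)$, because the interval for $z$ has length at least $\beta\sqrt T\ge1$. Choose integers $v_0,u_0$ with $vu_0-uv_0=1$. The quadruples with a given $(x,z)$ are

$$(n,a)=s(v,u)+x(v_0,u_0),\qquad(b,c)=t(v,u)+z(v_0,u_0),\qquad s,t\in\mathbb Z,\tag{9}$$

and for these $\Delta=sz-tx$.

Let $D=\gcd(x,z)$. At least $\psi/D$ multiples $h$ of $D$ lie in $[-\psi,\psi]$. For each of them, the values of $n$ that give $\Delta=h$ form a progression with difference $vx/D$. Exactly $DJ$ of its terms lie in the prescribed interval of length $vJx$. Therefore

$$|\mathcal T|\gg T^{3/2}\beta^2J\psi\ge T\psi.\tag{10}$$

*A local count.* For $1\le m\le12T$, an $m$-box confines $n$, $a-np$ and $b-nq$ to intervals of lengths $m$, $\sqrt m$ and $\sqrt m$. We claim that the number of points of $\mathcal T$ in any $m$-box is

$$\ll m^{3/2}\big(\vartheta+m^{-1/4}+v^{-2}+v'^{-2}\big),\qquad\vartheta:=\sqrt{m/T}.\tag{11}$$

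Put

$$U_1=v\sqrt m+\beta m,\qquad V_1=\beta\sqrt m,\qquad U_2=\frac{m^{3/2}}{U_1},\qquad V_2=\frac1{\beta\sqrt T}.$$

In the box, $x=v(a-np)+(vp-u)n$ lies in an interval of length $U_1$. Let $\gamma_1$ be the value of $b/n$ at one point of $\mathcal T$ in the box. At every other such point, $|b/n-\gamma_1|\ll\sqrt m/T$. Hence (7) gives $|z-\gamma_1x|\ll V_1$.

Now fix $(x,z)$ and let $\gamma_2=z/x$. The pair $(s,t)$ in (9) satisfies $|t-\gamma_2s|\le\psi/x\le V_2$. If two values of $s$ in the box differ by $\delta$, then $v|\delta|\le m$ and $|vp-u||\delta|\le\sqrt m$. These inequalities imply $U_1|\delta|\ll m^{3/2}$, so $s$ lies in an interval of length $O(U_2)$.

Apply Lemma 1 twice with the fraction $u'/v'$, using (8). Let $Z_1$ be the number of pairs $(x,z)$, and let $Z_2$ be the largest number of pairs $(s,t)$ for one $(x,z)$. Then

$$Z_i\ll1+\ell_i+w_i+U_iV_i,\qquad\ell_i=\min\{U_i/v',V_i/\beta'\},\qquad w_i=U_i\beta'+V_iv'.$$

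From (1), $v,v'\le T^{1/4}$ and $\beta\le\beta'$, we obtain

$$\begin{gathered}U_1U_2=m^{3/2},\quad V_1V_2=\vartheta,\quad U_1V_2\ll\sqrt m,\quad U_2V_1\le m,\quad U_2\le m,\quad V_2\le1/v,\\ V_1/\beta'\le\sqrt m,\quad V_1\beta'\ll\vartheta,\quad V_1v'\ll\sqrt m,\quad U_1\beta'\ll\sqrt m.\end{gathered}$$

In particular, $\ell_1+w_1+U_1V_1\ll m$. Also $Z_2\ll m$ directly, since $U_2\le m$ and $V_2\le1$. Thus

$$Z_1Z_2\ll m+(\ell_1+w_1+U_1V_1)(\ell_2+w_2+U_2V_2).$$

The nine products satisfy

$$\begin{aligned}
\ell_1\ell_2&\le m^{3/2}/v'^2,\\
\ell_1w_2,\ w_1\ell_2&\le U_1V_2+U_2V_1\ll m,\\
w_1w_2&=m^{3/2}\beta'^2+(U_1V_2+U_2V_1)\beta'v'+\vartheta v'^2\ll m,\\
\ell_1U_2V_2&\le m^{3/2}/(vv'),\\
U_1V_1\ell_2&\le(U_1V_2)(V_1/\beta')\ll m,\\
w_1U_2V_2&=m^{3/2}\beta'V_2+U_2\vartheta v'\ll m^{3/2}T^{-1/4},\\
U_1V_1w_2&=m^{3/2}V_1\beta'+(U_1V_2)(V_1v')\ll m^{3/2}\vartheta+m,\\
U_1V_1U_2V_2&=m^{3/2}\vartheta.
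\end{aligned}$$

This proves (11).

*Conclusion.* Start the chain of tables at a point of $\mathcal T$. Cover the tables reachable after $m$ to $2m-1$ further examples by $m$-boxes. Index these boxes by $\nu\in\mathbb Z^2$, with $\nu=0$ at the starting value of $(a-np,b-nq)$. By (F1), each table in box $\nu$ has probability $\ll m^{-3/2}e^{-c_0|\nu|^2}$. By (11) and (2), the expected number of visits to $\mathcal T$ is therefore

$$\ll1+\sum_{m=2^i\le12T}\Big(\sqrt{m/T}+m^{-1/4}+v^{-2}+v'^{-2}\Big)\ll1.$$

On $E_T$, each point of $\mathcal T$ has conditional probability $\gg T^{-3/2}$, again by (F1). Now (10) and (F2) give (4). ∎

The marginal probabilities excluded from Theorem 1 are covered by the following lemma.

**Lemma 2** *If $B(p)=\infty$ or $B(q)=\infty$, then almost surely $\Delta_n=0$ for infinitely many $n$.*

Proof: By symmetry, assume $B(p)=\infty$. Identity (6) holds for any fraction $u/v$, so $x=z=0$ implies $\Delta=0$.

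If $p=u/v$, then $(x,z)$ is a centered random walk on $\mathbb Z^2$ with bounded steps. Such a walk returns to the origin infinitely often (Chung and Fuchs, 1951).

Otherwise, let $u/v$ be a convergent with $v=Q_i$ large and $Q:=Q_{i+1}\ge v^4$. Call $n\in[v^4,Q^2]$ a visit if $x=z=0$, that is, if the table has the form $(sv,su,tv,tu)$.

For $n=sv$ in this range, $|su-np|\le n/(vQ)\le\sqrt n$. There are thus $\gg\sqrt n/v$ such tables within $O(\sqrt n)$ of the mean. The first $v^2\le\sqrt n$ examples move the counts by only $O(\sqrt n)$. By (F1), the expected number of visits given $\mathcal F_{v^2}$ is

$$\gg\sum_{v^4\le n\le Q^2,\ v\mid n}\frac1{vn}\gg\frac{\log Q}{v^2}.$$

After one visit, another visit $m$ steps later requires $v\mid m$ and has probability $\ll m^{-3/2}(1+\sqrt m/v)$. So the expected number of visits from then on is $\ll1+v^{-2}\log Q$. By (F2), the conditional probability of a visit is

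$$\gg\min\{1,\ Q_i^{-2}\log Q_{i+1}\}.$$

These bounds have infinite sum, since the omitted indices with $Q_{i+1}<Q_i^4$ contribute a finite amount to $B(p)$. The $i$-th event belongs to $\mathcal F_{Q_{i+1}^2}$ and was conditioned on $\mathcal F_{Q_i^2}$. Lévy's conditional Borel–Cantelli lemma completes the proof. ∎

### 2.2 Two degrees of freedom

We treat two situations together. In each, there are two $2\times2$ tables $(n_i,a_i,b_i,c_i)$, $i=1,2$, of independent binary variables with means $p_i,q_i$.

- **(A)** $X\in\{0,1\}$ and $Y\in\{0,1,2\}$ are independent. Table $i$ records $X$ and the indicator of $Y=i$ over all $n$ examples.
- **(B)** $X,Y\in\{0,1\}$ are independent given $Z\in\{1,2\}$. Table $i$ records $X$ and $Y$ over the examples with $Z=i$.

All joint probabilities are positive. Put

$$\hat p_i=a_i/n_i,\qquad\hat q_i=b_i/n_i,\qquad W_n=\max_i|c_i-\hat p_ib_i|.$$

Call a block of $m$ consecutive examples *regular* if its counts of the values of $X$ in case (A), or of $(X,Z)$ in case (B), are within $m^{3/5}$ of their means. A block is irregular with probability $O(m^{-2})$.

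Fix $r>0$ with $r^2\lim n_i/n\ge3$ for both $i$. Let $I_1=[r,2r]$, and let $I_2=I_1$ in case (A) and $I_2=-I_1$ in case (B). Given numbers $0\le\epsilon_n\le1/2$, let $A_n$ be the event that the first $n$ examples are regular and

$$W_n\le\epsilon_n,\qquad\sqrt n(\hat p_i-p_i)\in I_i,\qquad\sqrt n(\hat q_i-q_i)\in I_i\quad(i=1,2).$$

The conditions involving $I_i$ will be used in Section 3 to exclude competing structures.

Finally, let $u_i/v_i$ be the convergent of $p_i$ associated with $T=\sqrt m$, and put $\kappa_m=\max_i1/v_i\ge m^{-1/8}$. If $B(p_1),B(p_2)<\infty$, then (2) gives $\sum\kappa_m^2/m<\infty$.

**Theorem 2** *In cases (A) and (B), for large $n$,*

$$P(W_n\le\epsilon_n)\ll\frac1n\min\{\epsilon_n^2+\kappa_n^2,\ \epsilon_n+n^{-1/4}\}.\tag{12}$$

*Almost surely $A_n$ occurs infinitely often under either of the following conditions:*

1. *$\epsilon_n$ is a positive constant;*
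2. *$B(p_1),B(p_2)<\infty$, the sequence $\epsilon_n$ is nonincreasing, and $\sum\epsilon_n^2/n=\infty$.*

Proof: Let $\mathcal G$ be generated by the whole sequence of values of $X$, together with those of $Z$ in case (B). Suppose that the first $n$ examples are regular, and that so are the last $m\le n$ of them. Then $\hat p_i$ is $\mathcal G$-measurable, and

$$\delta_i:=|v_i\hat p_i-u_i|\ll m^{-1/8}.$$

Given $\mathcal G$, the contributions of the last $m$ examples to $(b_1,c_1,b_2,c_2)$ come from two independent trinomials in case (A), and from four independent binomials in case (B). Each has $\asymp m$ trials. A value at distance $\rho$ from the conditional mean therefore has probability $\ll m^{-2}e^{-c_0\rho^2/m}$.

Split the range of each $b_i$ into intervals of length $\sqrt m$, and apply Lemma 1 with $\gamma=\hat p_i$, $U=\sqrt m$ and $V=2\epsilon_n$. This yields

$$P(W_n\le\epsilon_n\mid\mathcal G,\mathcal F_{n-m})\ll\frac1m\prod_{i=1}^2\Big(\epsilon_n+m^{-1/8}+\min\Big\{\frac1{v_i},\frac{\epsilon_n}{\sqrt m\,\delta_i}\Big\}\Big)\ll\frac{\epsilon_n^2+\kappa_m^2}m.\tag{13}$$

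Taking $m=n$ gives the first bound in (12).

For the second bound, keep $m=n$ and note that $\delta_i\ge|\hat p_i-u_i/v_i|$. By (F1), $P(\sqrt n\,\delta_i\le t)\ll t+n^{-1/2}$. Hence

$$E\min\{1,\epsilon_n/(\sqrt n\,\delta_i)\}^2\ll\epsilon_n+n^{-1/2}.$$

Applying the Cauchy–Schwarz inequality to the product in (13) completes the proof of (12).

We next bound $P(A_n)$ from below, still with $m=n$. By the central limit theorem, the $\mathcal G$-measurable requirements in $A_n$ hold with probability $\gg1$. The requirement on $\hat q_i$ confines $b_i$ to an interval of length $rn_i/\sqrt n$. Call $b_i$ in this interval *good* if $\hat p_ib_i$ is within $\epsilon_n$ of an integer $c_i$. By (F1), each pair of good values contributes $\gg n^{-2}$ to the conditional probability of $A_n$.

As $b$ runs through $v_i$ consecutive integers, the points $\hat p_ib$ modulo one stay within $\delta_i\ll1/v_i$ of the points of a shifted grid of spacing $1/v_i$. At least $2\epsilon_nv_i-C$ of these integers are good. Consequently, for large $n$,

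$$P(A_n)\gg\epsilon_n^2/n\qquad\text{if }\epsilon_n\ge C\kappa_n.\tag{14}$$

Under condition 1, this argument gives $\gg\sqrt n$ good values of $b_i$ when $p_i$ is irrational, because $v_i\to\infty$. When $p_i$ is rational, let $b$ run through the multiples of its denominator. Then $\hat p_ib\equiv(\hat p_i-p_i)b$ modulo one. The latter quantity moves in equal steps of size $O(n^{-1/2})$ through a range of length at least $2$, by the choice of $r$. Again there are $\gg\sqrt n$ good values. So $P(A_n)\gg1/n$ under condition 1, with a constant depending on the fixed value of $\epsilon_n$.

Since $\epsilon_{n+m}\le\epsilon_m$, (13) gives, for large $n$,

$$P(A_n\cap A_{n+m})\ll P(A_n)\,\frac{\epsilon_m^2+\kappa_m^2}m.$$

The probability $O(m^{-2})$ of an irregular last block has been absorbed here. By the lower bounds just proved, under either condition the last fraction is at most $CP(A_m)$ plus a summable term, and $\sum P(A_m)=\infty$.

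The partial sums $S$ of the indicators of the $A_n$ thus satisfy $ES\to\infty$ and $ES^2\ll(ES)^2$. By Kochen and Stone (1964), these two properties imply that $A_n$ occurs infinitely often with positive probability. That event is invariant under finite permutations of the examples, so its probability is one (Hewitt and Savage, 1955). ∎

## 3 Recurrence in Model Selection

Node $j$ contributes

$$(\alpha^{(j)}-1)\prod_{i\in\pi^{(j)}}\alpha^{(i)}\Big(\prod_{i<j,\ i\notin\pi^{(j)}}\alpha^{(i)}-1\Big)$$

to $K(\pi)$. It follows that a structure with $K(\pi)\in\{1,2\}$ lacks exactly one edge, and that there are three possibilities.

- $K=1$: the missing edge is $1\to2$, and both variables are binary. We write $p,q$ for their means.
- $K=2$, case (A): the missing edge is $1\to2$, and it joins a binary variable $X$ and a ternary variable $Y$.
- $K=2$, case (B): the first three variables are binary, and one edge into node 3 is missing. Its endpoints are called $X,Y$, in either order, and the remaining variable is $Z$.

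If $\pi\supseteq\pi_*$, these are the situations of Section 2.

**Theorem 3** *Let Assumption 1 hold, and let $d_n\ge0$ be nonincreasing with limit zero. Every $\pi\not\supseteq\pi_*$ is transient, and $\bar\pi$ is recurrent. For $\pi\supseteq\pi_*$ with $K=K(\pi)\ge1$, the following hold.*

1. *If $K=1$, then $\pi$ is recurrent or transient according as*
$$\sum_n\sqrt{d_n}+B(p)+B(q)$$
*is infinite or finite.*
2. *If $K=2$, $B(p_1),B(p_2)<\infty$, and $nd_n$ is nonincreasing, then $\pi$ is recurrent or transient according as $\sum_nd_n$ is infinite or finite.*
3. *If $K=2$, with no further assumption, then $\pi$ is recurrent when $\liminf nd_n>0$, and transient when $\sum_n\sqrt{d_n/n}<\infty$.*
4. *If $K\ge3$, then $\pi$ is recurrent or transient according as $\sum_nd_n^{K/2-1}/n$ is infinite or finite.*

Proof of Theorem 3: Comparison with $\bar\pi$ shows that

$$\hat\pi_n=\pi\ \Longrightarrow\ G_n(\pi)\le K(\pi)d_n/2.\tag{15}$$

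Conversely, $\hat\pi_n=\pi$ whenever both

$$G_n(\pi)\le d_n/2\tag{16}$$

and

$$G_n(\pi')>K(\pi')d_n/2\quad\text{for all }\pi'\not\supseteq\pi.\tag{17}$$

Indeed, (15) and (17) force $\hat\pi_n\supseteq\pi$. For a strictly larger $\pi'$, (16) gives $L_n(\pi')-L_n(\pi)\ge d_n/2-G_n(\pi)\ge0$, and ties favor $\pi$.

Let $\theta$ list the probabilities $P(X^{(j)}=y\mid\sigma)$. Here $\sigma$ ranges over the values of $(X^{(1)},\dots,X^{(j-1)})$, and one value of $y$ is omitted at each node. These are smooth coordinates on the open probability simplex. Let $\hat\theta_n$ be the empirical version of $\theta$.

Requiring each entry to depend on $\sigma$ only through $\pi^{(j)}$ defines a linear subspace $\mathcal V(\pi)$ of codimension $K(\pi)$. We have $\theta\in\mathcal V(\pi)$ exactly when $\pi\supseteq\pi_*$, and $\mathcal V(\pi)\subseteq\mathcal V(\pi')$ exactly when $\pi\subseteq\pi'$.

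The deviance is a sum of Kullback–Leibler divergences between empirical conditional distributions and their pooled versions, weighted by counts. Almost surely, all cell frequencies are eventually bounded below by a fixed positive constant. The divergences are then comparable to squared distances, so

$$G_n(\pi)\asymp n\operatorname{dist}(\hat\theta_n,\mathcal V(\pi))^2,\tag{18}$$

with nonrandom constants. In particular,

$$G_n(\pi)\asymp\Delta_n^2/n^3\quad(K=1),\qquad G_n(\pi)\asymp W_n^2/n\quad(K=2).\tag{19}$$

If $\pi\not\supseteq\pi_*$, then $G_n(\pi)\gg n$. Such structures are transient by (15), and they may be ignored in (17).

For each recurrence assertion, we shall find random times $t_1<t_2<\cdots$ at which (16) eventually holds, and at which (17) holds with probability tending to one. Fatou's lemma then gives recurrence.

*The case $K=1$.* Suppose the sum in part 1 is finite. By (15) and (19), selecting $\pi$ at a large time $n\in[T,2T]$ requires $|\Delta_n|\le\psi:=CT^{3/2}\sqrt{d_T}$. By monotonicity, $\psi/\sqrt T$ is summable over powers of two, and in particular is eventually at most one. Transience follows from (3), (2) and the Borel–Cantelli lemma.

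If $B(p)+B(q)=\infty$, then Lemma 2 gives (16) infinitely often.

There remains the case $B(p)+B(q)<\infty$ and $\sum\sqrt{d_n}=\infty$. Put

$$\psi_T=\min\{\sqrt T,\ c_0T^{3/2}\sqrt{d_{12T}}\}.$$

For small enough $c_0$, the inequality $|\Delta_n|\le\psi_T$ at a large time $n\in[T,12T]$ implies (16). The series $\sum\psi_T/\sqrt T$ diverges along $T=2^i$, with $i$ in some residue class modulo 5. For these $T$, the intervals $[T/2,12T]$ are disjoint.

Since $P(E_T)\ge1/2$, each partial sum of $\sum1_{E_T}\psi_T/\sqrt T$ is, with probability at least $1/3$, at least a quarter of the corresponding partial sum of $\sum\psi_T/\sqrt T$. The former series therefore diverges with positive probability. By (4) and Lévy's lemma, (16) holds infinitely often with positive probability. The Hewitt–Savage law raises this probability to one.

In both divergent cases, let $t_1,t_2,\dots$ be the times at which (16) holds.

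*The case $K=2$.* Selecting $\pi$ requires $W_n\le\epsilon_n:=C\sqrt{nd_n}$. Under either convergence hypothesis, monotonicity gives $\epsilon_n\to0$, and the right side of (12) is summable. This proves transience.

For recurrence, take $\epsilon_n=c_0\sqrt{nd_n}$ in part 2, and a small positive constant in part 3. For large $n$, the event $A_n$ implies (16). By Theorem 2, there are infinitely many times $t_1,t_2,\dots$ at which $A_n$ occurs.

*Condition (17) for $K\le2$.* Put $j_0=3$ in case (B), and $j_0=2$ in case (A) and when $K=1$. For $\pi=\bar\pi$, put $j_0=1$ and $t_i=i$. In every case, the times $t_i$ depend only on the observations of the first $j_0$ variables.

Let $\pi'\supseteq\pi_*$ lack an edge $k\to j$ of $\pi$. First suppose $j>j_0$. Fix a value $y$ of $X^{(j)}$ and two configurations $\sigma,\sigma'$ that differ only in coordinate $k$. With $\hat P$ denoting the empirical distribution, (18) gives

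$$G_n(\pi')\gg n\,|\hat P(y\mid\sigma)-\hat P(y\mid\sigma')|^2.$$

Condition on all observations of the first $j-1$ variables. At time $t_i$, the two frequencies are independent binomial proportions, each based on $\asymp t_i$ trials. Since $d_n\to0$, the central limit theorem shows that the inequality in (17) holds with probability tending to one.

An edge of $\pi$ with $j\le j_0$ exists only in case (B), where it joins $Z$ to $X$ or to $Y$. By symmetry, say it joins $Z$ and $X$. As $\pi_*$ lacks this edge, $p_1=p_2$. On $A_n$ we then have $|\hat p_1-\hat p_2|\ge2r/\sqrt n$. If the edge is $1\to2$, this gives $G_n(\pi')\gg1$ directly. If it enters node 3, then $W_n\le1$ gives

$$\hat P(X=1\mid Y=1,Z=i)=\hat p_i+O(1/n),$$

and again $G_n(\pi')\gg1$. This proves parts 1–3 and the recurrence of $\bar\pi$.

*The case $K\ge3$.* We use the following two published results.

**Lemma 3**

(i) *(Dvoretzky and Erdős, 1951) Let $\xi$ be standard Brownian motion in $\mathbb R^K$, $K\ge3$, and let $f>0$ be nonincreasing. The probability that $|\xi(t)|\le\sqrt t\,f(t)$ for arbitrarily large $t$ is one or zero according as $\int^\infty f(t)^{K-2}\,dt/t$ diverges or converges.*

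(ii) *(Einmahl, 1989) The partial sums $S_n$ of bounded, centered, independent and identically distributed vectors with identity covariance can be realized together with a standard Brownian motion $\xi$ so that $S_n-\xi(n)=o(n^{1/3})$ almost surely.*

By Taylor's formula and the law of the iterated logarithm, $n(\hat\theta_n-\theta)$ differs by $O(\log\log n)$ from a sum of bounded, centered, independent and identically distributed vectors. Their covariance is nonsingular, because $\theta$ is a coordinate system. Choose the inner product in which this covariance is the identity, and let $\Pi$ be the orthogonal projection onto $\mathcal V(\pi)^\perp$. By Lemma 3(ii),

$$n\operatorname{dist}(\hat\theta_n,\mathcal V(\pi))=|\Pi\xi(n)|+o(n^{1/3}),\tag{20}$$

where $\Pi\xi$ is a $K$-dimensional Brownian motion.

If the series in part 4 converges, apply Lemma 3(i) to $f(t)=C\sqrt{d_{\lfloor t\rfloor}}+t^{-1/7}$. Together with (15), (18) and (20), it gives transience.

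If the series diverges, apply Lemma 3(i) to $f(t)=c_0\sqrt{d_{\lceil t\rceil}}$, and also to the function $t^{-1/7}$, whose integral converges. There are then arbitrarily large $t$ with

$$t^{1/2-1/7}<|\Pi\xi(t)|\le\sqrt t\,f(t).$$

Since $\xi(\lceil t\rceil)-\xi(t)=o(t^{1/3})$, infinitely many integers $n$ satisfy

$$|\Pi\xi(n)|+n^{1/3}\le2c_0\sqrt{nd_n}.$$

Let $t_1,t_2,\dots$ be these integers. For small enough $c_0$, (18) and (20) show that they eventually satisfy (16). They depend only on $\Pi\xi$.

Finally, let $\pi'\supseteq\pi_*$ with $\pi'\not\supseteq\pi$. There is a unit vector $e\perp\mathcal V(\pi')$ with $\Pi e\ne e$. Given $\Pi\xi$, the variable $\langle e,\xi(t_i)\rangle/\sqrt{t_i}$ is Gaussian with variance $|e-\Pi e|^2>0$. Since $d_n\to0$, (18) and (20) applied to $\pi'$ show that (17) holds with probability tending to one. This proves part 4. ∎

For powers of $n$ and of $\log n$, parts 1, 3 and 4 leave no case undecided.

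**Corollary 1** *Let Assumption 1 hold, let $\eta>0$, and let $\pi\supseteq\pi_*$. Then $\pi$ is recurrent when the condition in the table holds, and transient otherwise.*

| Penalty | Condition |
|---|---|
| $d_n=(\log n)^{-\eta}$ | $K(\pi)\le2+2/\eta$ |
| $d_n=n^{-\eta}$, $\eta\le1$ | $K(\pi)\le2$ |
| $d_n=n^{-\eta}$, $1<\eta\le2$ | $K(\pi)\le1$ |
| $d_n=n^{-\eta}$, $\eta>2$ | $\pi=\bar\pi$, or $K(\pi)=1$ and $B(p)+B(q)=\infty$ |

The arithmetic assumption in part 2 of Theorem 3 cannot be dropped. Rational probabilities guarantee recurrence when $K=1$, but they can prevent it when $K=2$.

**Proposition 1** *Under Assumption 1, let $\pi\supseteq\pi_*$ be in case (A), with $p=P(X=1)$ and $q_1,q_2$ rational. Then $\pi$ is transient for $d_n=1/(n\log n)$, although $\sum d_n=\infty$.*

Proof: Selecting $\pi$ at a large time $n\in[T,2T]$ requires $W_n\le\epsilon:=C(\log T)^{-1/2}$. We have

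$$c_i-\hat p_ib_i=\sum_{t\le n}(X_t-p)(1_{\{Y_t=i\}}-q_i)-\frac{(a_i-np)(b_i-nq_i)}n.$$

For $i=1,2$, the sums on the right form a centered walk with bounded steps on a planar lattice. By the local limit theorem, this walk returns to its current position $\gg\log T$ times on average within $T^{1/5}$ steps.

Suppose that at some time $n\in[T,2T]$ we have $W_n\le\epsilon$, with all counts within $T^{3/5}$ of their means. During the next $T^{1/5}$ steps, the product term changes by $O(T^{-1/5})$. Each return of the walk during those steps therefore has $W\le2\epsilon$.

By (12), the expected number of $n\in[T,3T]$ with $W_n\le2\epsilon$ is $O(\epsilon)$. Stopping at the first time of the supposed kind shows that such a time exists with probability

$$\ll\epsilon/\log T\ll(\log T)^{-3/2}.$$

This is summable over powers of two. The restriction on the counts holds eventually with probability one, so the Borel–Cantelli lemma gives transience. ∎
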